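# DOWNWARD BIAS AT EVERY BANDWIDTH: NORMAL KERNEL ESTIMATES OF LOG-CONCAVE SCORES

Claude

*Autonomous unpublished manuscript*

## Abstract

Stoker (1991) argued that kernel estimates of density scores are typically too small. He left open whether the fixed bandwidth limit is attenuated for general densities, and whether tiny bandwidths can cure the problem in samples of realistic size. We treat both questions for the normal kernel and log-concave densities with finite Fisher information, in any dimension $k$. The size of a score is measured by its root mean square length under the true density.

We first show that the fixed bandwidth limit is always smaller than the true score. We then consider the exact mean of the estimated score at a sample point, without trimming and with that point retained in the estimate. For every sample size $N\ge2$ and every nonrandom bandwidth, its size relative to the true score is at most

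$$\min\{1-N^{-2/(k+2)}/100,\ \ 6\ln N/k\}.$$

For the standard normal density, both orders are attained up to universal constants, apart from a factor $1+\ln N/k^2$ in the first.

KEYWORDS: Kernel; Score; Bias; Log-Concavity; Undersmoothing; Finite Sample

## 1. Introduction

Many semiparametric procedures use an estimate of the score $\ell(x)=-\nabla\ln f(x)$ of a density $f$, evaluated at the observations. Average derivative estimators and adaptive estimators of location are leading examples. Their large sample theory disposes of smoothing bias by letting the bandwidth shrink quickly (Härdle and Stoker 1989; Goldstein and Messer 1992). It does not say whether, for a sample of given size, any bandwidth makes the bias small.

Given a random sample $x_1,\ldots,x_N$ of $k$-vectors, the standard estimators are

$$\hat f(x)=N^{-1}h^{-k}\sum_{i=1}^N\mathcal K\Big(\frac{x-x_i}{h}\Big),\qquad \hat\ell(x)=-\nabla\ln\hat f(x).\tag{1.1}$$

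Stoker (1991) studied the limit $\lambda_h$ of $\hat\ell$ with $h$ held fixed. He found a substantial proportional attenuation for normal densities, and an approximately proportional one for some normal mixtures. He also compared mean absolute scores for a restricted class of symmetric univariate densities, with compactly supported kernels and small bandwidths.

Two questions were left open. The first is whether $\lambda_h$ has smaller second moments than $\ell$ under $f$, for which he mentioned log-concavity as a favorable case. The second, which he singled out as central, is whether tiny bandwidths can be used successfully in small samples.

This paper answers the first question affirmatively, in trace form, for log-concave densities and the normal kernel. Its main result answers the second negatively in the same setting, as far as bias is concerned. The mean of $\hat\ell(x_i)$ given $x_i$ is attenuated at every sample size and every bandwidth, by an amount bounded below in terms of $N$ and $k$ alone. Recovering even half of the size of the score requires $N\ge e^{k/12}$.

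The closest earlier work is asymptotic. Cattaneo, Crump and Jansson (2013) identified biases of order $1/(Nh^k)$ in kernel average derivative estimators, due to the own observation and to the nonlinearity of the ratio. Balancing this order against a smoothing bias of order $h^2$ suggests the exponent $2/(k+2)$. Their expansions hold $k$ fixed and use smooth densities bounded away from zero on the region of interest. Wibisono, Wu and Yang (2024) and Bonis, Pham Ngoc and Tran (2026) study optimal rates of score estimation over classes of densities. Biroli and Mézard (2024) analyze kernel density estimates when $\ln N$ is proportional to $k$. We know of no earlier result that gives the direction and the least size of the score bias at finite $N$, for each member of a nonparametric class.

Section 2 treats the fixed bandwidth limit, and Section 3 contains the finite sample theorem. Section 4 shows that its orders are nearly exact and gives numerical bounds for normal data. Proofs are collected in the Appendix.

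## 2. Downward Score Bias with a Fixed Bandwidth

### 2.1 Basic Framework

We use two assumptions.

**Assumption 2.1:** The density $f$ on $\mathbb R^k$ is log-concave and has finite Fisher information, in the sense that $\sqrt f$ has a square integrable weak gradient on $\mathbb R^k$.

**Assumption 2.2:** The kernel $\mathcal K$ is the $N(0,I)$ density, and $h>0$ is nonrandom.[1]

No symmetry, independence or further differentiability is required. Write $\phi_h=E\hat f$ for the convolution of $f$ with the $N(0,h^2I)$ density, so that $\lambda_h=-\nabla\ln\phi_h$. In Stoker's notation,

$$\Sigma_\ell=\int\ell\ell^Tf,\qquad \Sigma_{\lambda h}=\int\lambda_h\lambda_h^Tf,\qquad \tilde\Sigma_{\lambda h}=\int\lambda_h\lambda_h^T\phi_h .$$

A scale-free measure of the amount of smoothing is

$$\theta=h^2\operatorname{tr}\Sigma_\ell/k .$$

For each $x$, let $E_x$ denote expectation over a vector $z$ with density proportional to $f(z)K$, where $K=\exp(-|x-z|^2/2h^2)$. Differentiation and integration by parts give

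$$\lambda_h(x)=E_x[h^{-2}(x-z)]=E_x[\ell(z)].\tag{2.1}$$

### 2.2 The Comparison under the True Density

Jensen's inequality applied to (2.1) shows that $\Sigma_\ell-\tilde\Sigma_{\lambda h}$ is positive semi-definite. However, the data are drawn from $f$, so the relevant matrix is $\Sigma_{\lambda h}$. The change of weighting is not a small matter, because $f$ and $\phi_h$ can be nearly mutually singular when $k$ is large.

**Theorem 2.1:** Under Assumptions 2.1 and 2.2, for every $k$ and $h$,

$$\operatorname{tr}\Sigma_{\lambda h}\ \le\ \tfrac56\operatorname{tr}\tilde\Sigma_{\lambda h}+\tfrac16\operatorname{tr}\Sigma_\ell\ \le\ \Big[1-\frac{5\theta}{6(1+\theta)}\Big]\operatorname{tr}\Sigma_\ell .\tag{2.2}$$

If the components of $x$ have unit variances, then $\theta\ge h^2$ by the Cramér-Rao inequality. The fraction of the mean square score lost to smoothing is then at least five-sixths of $h^2/(1+h^2)$, the quantity that Stoker proposed as a rough diagnostic.

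The proof couples $f$ with $\phi_h$ by the heat flow transport of Kim and Milman (2012). For log-concave $f$, this transport is a contraction from $\phi_h$ to $f$, as observed by Klartag and Putterman (2023). We show that its displacement is aligned closely enough with $\lambda_h$ to offset the change of weighting.

## 3. Downward Score Bias in Finite Samples

### 3.1 The Mean of the Estimated Score

The bound (2.2) allows the bias to vanish as $h\to0$, because it concerns an infinite sample. For finite $N$ we study

$$\bar\ell(x)=E[\hat\ell(x_1)\mid x_1=x],\qquad \rho=\Big[\int|\bar\ell|^2f\Big/\int|\ell|^2f\Big]^{1/2}.\tag{3.1}$$

Here $\hat\ell$ is exactly as in (1.1), so the sum includes $x_1$ and there is no trimming.[2] An unbiased estimator would have $\rho=1$.

There is an exact analog of (2.1). Fix $x$, put $K_j=\exp(-|x-x_j|^2/2h^2)$, and define

$$S=\sum_{j=2}^NK_j,\qquad s=s(x)=E(S),\qquad \xi=\frac1{1+S-K_2}.$$

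Thus $s(x)$ is the expected effective number of neighbors of $x$. For $0<\tau\le1$, let

$$A(\tau)=s\,E\Big[\frac{\xi}{1+\xi\tau}\Big],\qquad B(\tau)=s\,E\Big[\frac{\ln(1+\xi\tau)}{\tau}\Big].$$

**Lemma 3.1:** Under Assumptions 2.1 and 2.2, for $N\ge2$,

$$\bar\ell(x)=E_x[h^{-2}(x-z)A(K)]=E_x[\ell(z)B(K)].\tag{3.2}$$

With $\alpha=sE(\xi)$, we have $\alpha\le\min(1,s)$, $\ \alpha/2\le A\le\alpha$ and $\alpha\ln2\le B\le\alpha$. Moreover,

$$\frac{s}{2+s}\le E_xA(K)\le E_xB(K)\le1-\frac1{5(1+s)}.\tag{3.3}$$

Sampling therefore alters (2.1) in two ways. It reduces the total weight, most severely where neighbors are scarce. It also redistributes the weight over $z$, which can lengthen the score at particular points.

### 3.2 A Bound for All Bandwidths

The following theorem shows that the redistribution never undoes the attenuation.

**Theorem 3.1:** Under Assumptions 2.1 and 2.2, for every $k\ge1$, $N\ge2$ and $h>0$,

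$$\rho^2\le\Big[1-\frac{\theta}{12(1+\theta)}\Big]\Big[1-\frac1{25\{1+N(e\theta)^{k/2}\}}\Big].\tag{3.4}$$

Moreover, whatever the bandwidth,

$$\rho\le\min\Big\{1-\frac{N^{-2/(k+2)}}{100},\ \ \frac{6\ln N}{k}\Big\}.\tag{3.5}$$

The first factor of (3.4) is the cost of smoothing, and the second is the cost of having few neighbors. Reducing the bandwidth exchanges one for the other. Since both act downward, they cannot be tuned to cancel. By (3.5), achieving $\rho\ge1-\varepsilon$ for any density satisfying Assumption 2.1 requires

$$N\ge\max\{e^{(1-\varepsilon)k/6},\ (100\varepsilon)^{-(k+2)/2}\}.$$

### 3.3 Average Derivative Estimation

Suppose that $(y_i,x_i)$ is a random sample with $E(y^2)<\infty$ and $E(y|x)=m(x)$. The average derivative of $m$, written in score form, is $\delta=E[\ell(x)m(x)]$. The untrimmed estimator of Härdle and Stoker (1989) and its mean are

$$\hat\delta=N^{-1}\sum_i\hat\ell(x_i)y_i,\qquad E(\hat\delta)=E[\bar\ell(x)m(x)].$$

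Consider the $k$ regression functions $m=\ell_j$, and in the $j$th problem consider the $j$th component of $\delta$. The true values sum to $\operatorname{tr}\Sigma_\ell$. By the Cauchy-Schwarz inequality, the expected estimates sum to at most $\rho\operatorname{tr}\Sigma_\ell$.

Hence at least one of them has a relative downward bias of $N^{-2/(k+2)}/100$ or more. For $k\ge3$, this is of larger order than $N^{-1/2}$ along every bandwidth sequence.

## 4. The Size of the Smallest Attainable Bias

### 4.1 Normal Distributions

Let $f$ be the $N(0,I)$ density, so that $\ell(x)=x$. By rotational symmetry, $E[\bar\ell(x)]=0$ and $E[\bar\ell(x)x^T]=a_{N,h}I$ for a scalar $a_{N,h}\le\rho$. In a linear model with slope vector $\beta$, we then have exactly $E(\hat\delta)=a_{N,h}\beta$.

**Theorem 4.1:** Let $f$ be standard normal, let Assumption 2.2 hold, and let $N\ge2$.

1. With $T=2+4\ln N/(k+2)^2$,
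$$\sup_ha_{N,h}\ge\max\Big\{1-75\,T\,N^{-2/(k+2)},\ \ \frac1{40}\min\Big(1,\frac{\ln N}k\Big)\Big\}.$$

2. If $0<b_0\le k/(k+2)$ and $(N-1)b_0^{k/2}\le(2-b_0)^{(k+2)/2}$, then $a_{N,h}\le1-b_0$ for every $h$.

By part 1, the exponent in (3.5) cannot be improved in any dimension. When $\ln N\le k^2$, Theorems 3.1 and 4.1 determine both $\sup_{f,h}\rho$ and $1-\sup_{f,h}\rho$ up to universal constants.

The constants in (3.5) are conservative, and part 2 is more informative for normal data. Table 1 compares it with the biases that Stoker computed from the fixed bandwidth limit at Silverman's rule. In each case shown, every bandwidth gives a larger finite sample bias than his figure.

**TABLE 1: DOWNWARD BIAS WITH A STANDARD NORMAL DESIGN**

| $k$ | $N$ | Stoker (1991), Table 3 | Lower bound on $1-a_{N,h}$ for all $h$ |
|---|---|---|---|
| 4 | 100 | 20.52% | 23% |
| 10 | 100 | 29.01% | 59% |
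| 10 | 1,000 | 22.73% | 43% |
| 10 | 5,000 | 18.94% | 33% |
| 10 | 100,000 | 13.22% | 20% |

### 4.2 A Bound for Arbitrary Samples

A related estimator meets a similar limit with no shape restriction. Let $\hat m$ be the Nadaraya-Watson regression estimator with the normal kernel, and let $\tilde\delta=\int\nabla\hat m\,\hat f$. The next statement is a direct application of the entropy inequality of Stam (1959).

**Proposition 4.2:** Let $x_1,\ldots,x_N$ be any points, and let $h>0$ be any function of them. Suppose that, conditionally on these points, $E(y_i)=c+x_i^T\beta$. Then the conditional mean of $\tilde\delta$ is $M\beta$, where $M$ is symmetric with eigenvalues in $[0,1)$, and

$$\det(I-M)^{1/k}\ge N^{-2/k}.$$

## 5. Conclusion

For log-concave densities with finite information, the normal kernel estimator (1.1) understates the score in the sense of (3.1), at every sample size and bandwidth. Undersmoothing cannot bring the relative bias below a constant multiple of $N^{-2/(k+2)}$. When $\ln N$ is small relative to $k$, almost all of the score is lost.

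Smaller bias must therefore come from changing the estimator, for instance through Stoker's slope normalization, the twicing kernels of Newey, Hsieh and Robins (2004), or the jackknife of Cattaneo, Crump and Jansson (2013).

Our theorems concern the overall length of the score. They do not assert the matrix ordering of $\Sigma_{\lambda h}$ and $\Sigma_\ell$, and they do not cover other kernels.

## Appendix: Proofs of Theorems

**Preliminaries:** Replacing $x$ by $x/h$ changes neither $\rho$ nor $\theta$, so we take $h=1$ until the proof of Theorem 4.1. For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Frobenius norm and inner product.

For $t>0$, let $g_t$ be the convolution of $f$ with $N(0,tI)$, and set

$$\psi_t=-\nabla\ln g_t,\qquad H_t=\nabla\psi_t,\qquad \mathcal I_t=\int|\psi_t|^2g_t=\int(\operatorname{tr}H_t)g_t .$$

Write $g=g_1$, $\lambda=\psi_1$, $\mathcal I=\operatorname{tr}\Sigma_\ell=k\theta$ and $\mathcal D=\mathcal I-\mathcal I_1$. We use the following standard facts.

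(a) The density $g_t$ is log-concave (Prékopa 1973). Also $I-tH_t$ is $t^{-1}$ times a conditional covariance matrix. Hence $0\preceq H_t\preceq I/t$.

(b) The law underlying $E_x$ is a log-concave function times a normal density with covariance $I$. Therefore every 1-Lipschitz $F$ satisfies $\operatorname{Var}_xF\le1$ and $E_xe^{c(F-E_xF)}\le e^{c^2/2}$ for all real $c$. In particular, $\operatorname{Cov}_x(z)\preceq I$. See Brascamp and Lieb (1976) and Bakry, Gentil and Ledoux (2014).

(c) We have $\mathcal I_t\le\mathcal I$ and $d\mathcal I_t/dt=-\int\|H_t\|^2g_t$ (see Villani 2000).

(d) The entropy $\mathcal E=-\int f\ln f$ satisfies $\mathcal Ie^{2\mathcal E/k}\ge2\pi ek$ (Stam 1959; Dembo, Cover and Thomas 1991). For log-concave $f$, it also satisfies $\mathcal E\le k-\ln\sup f$ (Bobkov and Madiman 2011).

Integration by parts against $g_t$ produces no boundary terms below. Indeed, $g_t$ has exponential tails, $\psi_t$ grows at most linearly, and the first two derivatives of $\psi_t$ are bounded. The last statement holds because the second derivatives are multiples of third central moments of laws as in (b), rescaled.

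From (c) and (d) we obtain

$$\int_0^1\!\!\int\|H_t\|^2g_t\,dx\,dt\le\mathcal D,\qquad (2\pi)^{k/2}\sup f\le(e\theta)^{k/2}.\tag{A.1}$$

Since $\int\|H_t\|^2g_t\ge\mathcal I_t^2/k$, (c) also gives $1/\mathcal I_1\ge1/\mathcal I+1/k$, or

$$\mathcal D\ge\mathcal I\,\theta/(1+\theta).\tag{A.2}$$

Finally, put $v(x)=E_x|\ell(z)-\lambda(x)|^2$. If $x$ has density $g$, then $z$ has marginal density $f$. Therefore, by (2.1),

$$\int vg=\mathcal D.\tag{A.3}$$

**Proof of Theorem 2.1:** Let $X_1$ have density $g$, and solve $dX_t/dt=\psi_t(X_t)/2$ backward on $(0,1]$. The field is Lipschitz on each $[\epsilon,1]$ by (a), and $\partial_tg_t=-\operatorname{div}(g_t\psi_t/2)$. Hence $X_t$ has density $g_t$.

Because $E|\psi_t(X_t)|^2\le\mathcal I$, the limit $X_0$ exists almost surely and in mean square, and it has density $f$. With $\bar{\mathcal I}=\int_0^1\mathcal I_t\,dt$, the displacement satisfies

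$$\eta\equiv X_1-X_0=\tfrac12\int_0^1\psi_t(X_t)\,dt,\qquad E|\eta|^2\le\bar{\mathcal I}/4 .\tag{A.4}$$

Let $R_t=\partial X_t/\partial X_1$, and evaluate $H_t$ at $X_t$. Then $dR_t/dt=H_tR_t/2$ and $R_1=I$. Since $H_t\succeq0$, the length of $R_tu$ is nondecreasing in $t$ for each vector $u$, so $R_t$ has operator norm at most 1. It follows that $\|I-R_t\|\le\frac12\int_t^1\|H_r\|dr$, and that

$$\begin{aligned}\operatorname{tr}(I-R_\epsilon)&=\tfrac12\int_\epsilon^1\big\{\operatorname{tr}H_t-\operatorname{tr}[H_t(I-R_t)]\big\}dt\\ &\ge\tfrac12\int_\epsilon^1\operatorname{tr}H_t\,dt-\tfrac18\Big(\int_\epsilon^1\|H_t\|dt\Big)^2 .\end{aligned}$$

Integration by parts gives $E[\lambda(X_1)^T(X_1-X_\epsilon)]=E\operatorname{tr}(I-R_\epsilon)$. Using the Cauchy-Schwarz inequality and (A.1), and letting $\epsilon\to0$, we get

$$E[\lambda(X_1)^T\eta]\ge\bar{\mathcal I}/2-\mathcal D/8 .\tag{A.5}$$

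By (a), the map $\lambda(x)-x/2$ has Lipschitz constant $1/2$. Hence $|\lambda(X_0)|\le|\lambda(X_1)-\eta/2|+|\eta|/2$. The inequality $(p+q)^2\le\frac43p^2+4q^2$ then yields

$$|\lambda(X_0)|^2\le\tfrac43\big\{|\lambda(X_1)|^2-\lambda(X_1)^T\eta+|\eta|^2\big\}.$$

Take expectations and use (A.4), (A.5) and $\bar{\mathcal I}\ge\mathcal I_1$:

$$\int|\lambda|^2f\le\tfrac43\mathcal I_1-\tfrac13\bar{\mathcal I}+\tfrac16\mathcal D\le\mathcal I_1+\tfrac16\mathcal D=\mathcal I-\tfrac56\mathcal D .\tag{A.6}$$

This is the first inequality of (2.2), and (A.2) gives the second. QED Theorem 2.1.

**Proof of Lemma 3.1:** Put $n=N-1$. Given $x_1=x$, define $w_1=1/(1+S)$ and $w_j=K_jw_1$ for $j\ge2$. These weights sum to one, and

$$\hat\ell(x_1)=\sum_{j\ge2}w_j(x-x_j).\tag{A.7}$$

Now $w_2=\xi K_2/(1+\xi K_2)$, where $\xi$ is independent of $x_2$. By symmetry,

$$\bar\ell(x)=n\int(x-z)\,E\Big[\frac{\xi K}{1+\xi K}\Big]f(z)\,dz=n\int\nabla_zE[\ln(1+\xi K)]\,f(z)\,dz .$$

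For any function $F$, we have $n\int FKf=sE_xF$. The first integral thus gives the first form in (3.2). Integrating the second by parts gives the second form.

Since $\xi\le1$, we have $\alpha\le s$. Since $K_2\le1$, we have $\xi\le1/S$, and so $\alpha=nE(K_2\xi)\le nE(K_2/S)=1$. The ranges of $A$ and $B$ follow from $0<\xi\tau\le1$. Also $A\le B$, because $u/(1+u)\le\ln(1+u)$.

By Jensen's inequality, $A\ge sE[1/(2+S-K_2)]\ge s/(2+s)$. For the upper bound in (3.3), note that

$$E_xB(K)=nE\ln(1+\xi K_2)=E\sum_{j\ge2}-\ln(1-w_j).$$

For $j\ge2$ we have $w_j\le\min(w_1,1/2)$, and $-\ln(1-w)\le w+\frac45w^2$ on $[0,1/2]$. The sum is therefore at most $(1-w_1)(1+\frac45w_1)\le1-w_1/5$. Finally, $E(w_1)\ge1/(1+s)$. QED Lemma 3.1.

The proof of Theorem 3.1 uses two further lemmas. The first bounds the effect of the redistribution of weight at each point. The second shows that its average is smaller than the margin in (A.6). Define

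$$\Gamma(x)=\min\Big\{\frac14,\ \ \frac4{25}v(x),\ \ \frac{E_xK^2}{1-E_xK}\Big\}.$$

**Lemma A.1:** For every $x$,

$$|\bar\ell(x)|^2\le\Big[1-\frac1{25(1+s(x))}\Big]\Big[|\lambda(x)|^2+\frac98\Gamma(x)\Big].$$

**Proof:** Let $(U,C)$ be either $(x-z,A(K))$ or $(\ell(z),B(K))$, and let $\mu=E_xC$. By (2.1) and (3.2), $\bar\ell=\mu\lambda+\operatorname{Cov}_x(U,C)$. The Cauchy-Schwarz inequality gives

$$|\bar\ell|^2\le\Big[\mu^2+\frac89(1-\mu^2)\Big]\Big[|\lambda|^2+\frac98\,\frac{|\operatorname{Cov}_x(U,C)|^2}{1-\mu^2}\Big].$$

By (3.3), $1-\mu^2\ge9/\{25(1+s)\}$, so the first bracket has the required bound for both choices. Further, $|\operatorname{Cov}_x(U,C)|^2$ is at most $\operatorname{Var}_xC$ for the first choice, by (b). It is at most $v\operatorname{Var}_xC$ for the second.

If $c\alpha\le C\le\alpha\le1$, the inequality of Bhatia and Davis (2000) gives

$$\operatorname{Var}_xC\le(\alpha-\mu)(\mu-c\alpha)\le(1-\mu)(1-c)\mu\le\tfrac12(1-c)(1-\mu^2).$$

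Taking $c=1/2$ for $A$ and $c=\ln2$ for $B$ yields the first two terms of $\Gamma$, since $(1-\ln2)/2<4/25$.

For the third term, take $C=A(K)$ and let $q=sE(\xi^2)\le1$. We have $0\le\alpha-A(K)\le qK$, so $\operatorname{Var}_xC\le q^2E_xK^2$. On the other hand,

$$1-\mu^2\ge1-\alpha=nE\Big[K_2\Big(\frac1S-\xi\Big)\Big]=nE\Big[\frac{K_2(1-K_2)\xi}{S}\Big]\ge q(1-E_xK).$$

Dividing gives the third term. QED Lemma A.1.

**Lemma A.2:** In every dimension, $\int\Gamma f\le\frac23\mathcal D$.

**Proof:**

1. We first derive two moment bounds, the first of a type due to Lions and Villani (1995). Fix $t$, drop it from the notation, and take expectations under $g_t$. Let $\kappa=\sqrt{k+8}$. Let $P$ be a rank one orthogonal projection with $P\psi=\psi$, and put $Q=(I+2P)/\kappa$. Then $\|P\|=\|Q\|=1$ and $\langle P,Q\rangle=3/\kappa$.

   Integration by parts gives $E|\psi|^4=E\operatorname{div}(|\psi|^2\psi)=\kappa E[|\psi|^2\langle H,Q\rangle]$. Therefore
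$$E|\psi|^4\le\kappa^2E\langle H,Q\rangle^2\le(k+8)E\|H\|^2.\tag{A.8}$$
The Gram matrix of $P$ and $Q$ has largest eigenvalue $1+3/\kappa$. Hence the first inequality of (A.8) implies
$$E[\psi^TH\psi]=E[|\psi|^2\langle H,P\rangle]\le\frac\kappa2E\big[\langle H,Q\rangle^2+\langle H,P\rangle^2\big]\le\frac{\kappa+3}2E\|H\|^2 .$$
Two integrations by parts (Bochner's identity) now give
$$E(|\psi|^2-\operatorname{tr}H)^2=E\|H\|^2+E[\psi^TH\psi]\le C_kE\|H\|^2,\qquad C_k=\frac{5+\kappa}2.\tag{A.9}$$

2. We have $\partial_t\sqrt{g_t}=\frac14(|\psi_t|^2-\operatorname{tr}H_t)\sqrt{g_t}$, and $g_t\to f$ in $L^1$ as $t\to0$. By (A.9) and (A.1),
$$\int(\sqrt f-\sqrt g)^2\le C_k\mathcal D/16 .$$
Suppose that $\Gamma\le c$ on a set $G$. The triangle inequality in $L^2$, together with $\Gamma\le\frac4{25}v$ and (A.3), gives
$$\int_G\Gamma f\le\Big(\frac25+\frac14\sqrt{cC_k}\Big)^2\mathcal D .\tag{A.10}$$
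If $k\le217$, then $C_k\le10$. Taking $G=\mathbb R^k$ and $c=1/4$ makes the coefficient less than $0.64$, which proves the lemma for these $k$.

3. Now let $k\ge218$. Put $r(x)=E_x|x-z|$ and $G=\{x:r(x)\ge\sqrt k/4\}$. For any $p$, we have $K\le\exp(p^2/2-p|x-z|)$. Applying (b), with $p=r/2$ and $p=r/3$ respectively, gives
$$E_xK\le e^{-r^2/4},\qquad E_xK^2\le e^{-r^2/3}.$$
Thus $\Gamma\le c_k\equiv e^{-k/48}/(1-e^{-k/64})$ on $G$. The product $c_kC_k$ is decreasing for $k\ge218$, and is less than $0.12$ at $k=218$. By (A.10), $\int_G\Gamma f\le\mathcal D/4$.

4. For the complement of $G$, use the coupling $(X_0,X_1)$ from the proof of Theorem 2.1. Since
$$\nabla r=E_x\frac{x-z}{|x-z|}+\operatorname{Cov}_x(z,|x-z|),$$
fact (b) shows that $r$ is 2-Lipschitz. Consequently,
$$\Pr(X_0\notin G)\le\Pr\big(|\eta|>\sqrt k/8\big)+\Pr\big(r(X_1)<\sqrt k/2\big).$$
By (A.4), (A.8) and (A.1), $E|\eta|^4\le(k+8)\mathcal D/16$. The first probability is therefore at most $256(k+8)\mathcal D/k^2\le1.22\,\mathcal D$.

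   If $r(x)<\sqrt k/2$, then $\sigma^2\equiv\operatorname{tr}\operatorname{Cov}_x(z)\le r^2+1\le k/2$ by (b). The law underlying $E_x$ has score $\ell(z)+z-x$, so integration by parts gives
$$E_x[(\ell(z)-\lambda(x))^T(z-E_xz)]=k-\sigma^2 .$$
Hence $v(x)\ge(k-\sigma^2)^2/\sigma^2\ge k/2$. By (A.3), the second probability is at most $2\mathcal D/k\le0.01\,\mathcal D$.

Since $\Gamma\le1/4$, steps 3 and 4 give $\int\Gamma f\le(1+1.23)\mathcal D/4<\frac23\mathcal D$. QED Lemma A.2.

**Proof of Theorem 3.1:** By (A.1), $s(x)=n(2\pi)^{k/2}g(x)\le s^*\equiv N(e\theta)^{k/2}$. Lemmas A.1 and A.2 and (A.6) give

$$\int|\bar\ell|^2f\le\Big[1-\frac1{25(1+s^*)}\Big]\Big[\mathcal I-\frac56\mathcal D+\frac34\mathcal D\Big].$$

With (A.2), this proves (3.4).

Let $\epsilon=N^{-2/(k+2)}$. If $\theta\ge\epsilon/e$, the first factor of (3.4) is at most $1-\epsilon/\{12(e+1)\}\le1-\epsilon/50$. Otherwise $s^*\le1/\epsilon$, and the second factor is at most $1-\epsilon/50$. In either case $\rho\le1-\epsilon/100$.

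It remains to show that $\rho\le6\ln N/k$. Since $\rho\le1$, we may assume that $\ln N\le k/6$.

Suppose first that $\theta<e^{-2}$. By Lemma 3.1, $|\bar\ell|^2\le s^2E_x|\ell(z)|^2$. By (A.1), $s^2f\le(s^*)^2g$. Integrating gives

$$\rho\le s^*\le Ne^{-k/2}\le e^{-k/3}\le\frac3{ek}\le\frac{6\ln N}k .$$

Suppose next that $\theta\ge e^{-2}$. In (A.7), $|x-x_j|^2=-2\ln K_j\le-2\ln w_j$. The entropy of $N$ weights is at most $\ln N$, so $\sum_{j\ge2}w_j|x-x_j|^2\le2\ln N$. Also $\sum_{j\ge2}w_j\le\min(1,S)$. The Cauchy-Schwarz and Jensen inequalities then give

$$|\bar\ell(x)|^2\le2\ln N\,\min\{1,s(x)\}.$$

Put $p=e^2\theta\ge1$ and $\zeta=k/(2p)$. By Hölder's inequality and (A.1),

$$s/n\le\Big(\int K^pf\Big)^{1/p}\le(e\theta/p)^{k/(2p)}=e^{-\zeta}.$$

Since $\mathcal I=k\theta=k^2/(2e^2\zeta)$, it follows that

$$\rho^2\le\frac{4e^2\ln N}{k^2}\,\zeta\min(1,ne^{-\zeta}).$$

For $N\ge3$, we have $\zeta\min(1,ne^{-\zeta})\le\ln N$, because $\zeta e^{-\zeta}$ decreases for $\zeta\ge\ln N$. For $N=2$ the same bound holds, because $\zeta e^{-\zeta}\le1/e<\ln2$. Hence $\rho\le2e\ln N/k\le6\ln N/k$. QED Theorem 3.1.

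**Proof of Theorem 4.1:** We return to the original units. Put $b=h^2/(1+h^2)$ and $d=(k+2)/2$. Under $E_x$, the vector $u=x-z$ is $N(bx,bI)$, and

$$s(x)=nb^{k/2}\exp\{-(1-b)|x|^2/2\}.$$

Let $C$ be $A(K)$ or $B(K)$. Both decrease in $K$, so $\nabla_uC=\omega(|u|)u$ with $\omega\ge0$. Normal integration by parts gives $\operatorname{Cov}_x(x^Tu,C)=bE_x[\omega(|u|)x^Tu]$. This is nonnegative, as one sees by pairing $u$ with $-u$. The two forms in (3.2) therefore imply

$$(1-b)|x|^2E_xA(K)\le x^T\bar\ell(x)\le(1-b)|x|^2E_xB(K).$$

Now $a_{N,h}=E[x^T\bar\ell(x)]/k$, and weighting by $|x|^2/k$ turns a $\chi^2_k$ variable into a $\chi^2_{k+2}$ variable. Let $W\sim\chi^2_{k+2}$ and $\tilde s=nb^{k/2}e^{-(1-b)W/2}$. By Lemma 3.1,

$$(1-b)E\frac{\tilde s}{2+\tilde s}\le a_{N,h}\le(1-b)\min\{1,E\tilde s\}.\tag{A.11}$$

1. Choose $b=15TN^{-1/d}$. If this is at least 1, the first bound is trivial. Otherwise let $p=1-1/T$. Since $n\ge N/2$ and $Ee^{pW/2}=T^d$,
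$$E\frac2{2+\tilde s}\le E(2/\tilde s)^p\le\big[4b(15T)^{-d}\big]^pT^d\le4b\cdot b^{-1/T}\big[(15T)^{1/T}/15\big]^d .$$
Here $b^{-1/T}\le N^{1/(dT)}\le e^d$, and $e(15T)^{1/T}\le e\sqrt{30}<15$ because $T\ge2$. The right side is thus at most $4b$. By (A.11), $1-a_{N,h}\le5b$, which is the first bound.

   For the second bound, choose $1-b=c\equiv\min\{1/2,\ln N/(4k)\}$. With probability at least $1/2$ we have $W\le2(k+2)\le6k$. On that event $\tilde s\ge(N/2)e^{-4ck}\ge1/2$. By (A.11), $a_{N,h}\ge c/10$, which suffices.

2. We have $E\tilde s=nb^{k/2}(2-b)^{-d}$, and $(1-b)E\tilde s$ increases in $b$ on $(0,k/(k+2)]$. For $b\le b_0$, it is therefore at most its value at $b_0$, which is at most $1-b_0$. For $b>b_0$, use $a_{N,h}\le1-b$. QED Theorem 4.1.

**Proof of Proposition 4.2:** Let $X$ be uniform on the sample, and let $Z=X+hU$ with $U$ an independent standard normal vector. Then $Z$ has density $\hat f$. The conditional mean of $\hat m(z)$ is $c+\beta^T\mu(z)$, where

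$$\mu(z)=E(X|Z=z)=z-h^2\hat\ell(z),\qquad \nabla\mu(z)=h^{-2}\operatorname{Cov}(X|Z=z)\succeq0 .$$

Thus $M=\int\nabla\mu\,\hat f=I-h^2\mathcal J$, where $\mathcal J=\int\hat\ell\hat\ell^T\hat f$ is positive definite.

Let $\mathcal E$ be the entropy of $Z$. The first inequality in (d) needs no log-concavity. Applied to $\mathcal J^{1/2}Z$, it gives $\det\mathcal J\ge(2\pi e)^ke^{-2\mathcal E}$. Since $\hat f$ is a mixture of $N$ normal densities, $\mathcal E\le\ln N+\frac k2\ln(2\pi eh^2)$. Hence $\det(h^2\mathcal J)\ge N^{-2}$. QED Proposition 4.2.

## Notes

[1] A normal kernel with a general nonrandom covariance matrix $\Omega$ is covered by a linear change of variables, provided the length of a score is measured by $(\ell^T\Omega\ell)^{1/2}$.

[2] Theorem 3.1 does not apply to the leave-one-out estimator, which for $N=2$ equals $(x_1-x_2)/h^2$ and is unbounded as $h\to0$. Note also that $\rho$ describes the mean of the estimator and does not include its sampling variance.

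## References

Bakry, D., I. Gentil and M. Ledoux (2014), *Analysis and Geometry of Markov Diffusion Operators*, Springer.

Bhatia, R. and C. Davis (2000), "A Better Bound on the Variance," *American Mathematical Monthly*, 107, 353-357.

Biroli, G. and M. Mézard (2024), "Kernel Density Estimators in Large Dimensions," arXiv:2408.05807.

Bobkov, S. and M. Madiman (2011), "The Entropy per Coordinate of a Random Vector is Highly Constrained under Convexity Conditions," *IEEE Transactions on Information Theory*, 57, 4940-4954.

Bonis, T., T.M. Pham Ngoc and V.C. Tran (2026), "Optimal Score Function Estimation via Derivatives Constraints," arXiv:2606.19084.

Brascamp, H.J. and E.H. Lieb (1976), "On Extensions of the Brunn-Minkowski and Prékopa-Leindler Theorems, Including Inequalities for Log Concave Functions, and with an Application to the Diffusion Equation," *Journal of Functional Analysis*, 22, 366-389.

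Cattaneo, M.D., R.K. Crump and M. Jansson (2013), "Generalized Jackknife Estimators of Weighted Average Derivatives," *Journal of the American Statistical Association*, 108, 1243-1256.

Dembo, A., T.M. Cover and J.A. Thomas (1991), "Information Theoretic Inequalities," *IEEE Transactions on Information Theory*, 37, 1501-1518.

Goldstein, L. and K. Messer (1992), "Optimal Plug-in Estimators for Nonparametric Functional Estimation," *Annals of Statistics*, 20, 1306-1328.

Härdle, W. and T.M. Stoker (1989), "Investigating Smooth Multiple Regression by the Method of Average Derivatives," *Journal of the American Statistical Association*, 84, 986-995.

Kim, Y.-H. and E. Milman (2012), "A Generalization of Caffarelli's Contraction Theorem via (Reverse) Heat Flow," *Mathematische Annalen*, 354, 827-862.

Klartag, B. and E. Putterman (2023), "Spectral Monotonicity under Gaussian Convolution," *Annales de la Faculté des Sciences de Toulouse*, 32, 939-967.

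Lions, P.-L. and C. Villani (1995), "Régularité optimale de racines carrées," *Comptes Rendus de l'Académie des Sciences, Série I*, 321, 1537-1541.

Newey, W.K., F. Hsieh and J.M. Robins (2004), "Twicing Kernels and a Small Bias Property of Semiparametric Estimators," *Econometrica*, 72, 947-962.

Prékopa, A. (1973), "On Logarithmic Concave Measures and Functions," *Acta Scientiarum Mathematicarum*, 34, 335-343.

Stam, A.J. (1959), "Some Inequalities Satisfied by the Quantities of Information of Fisher and Shannon," *Information and Control*, 2, 101-112.

Stoker, T.M. (1991), "Smoothing Bias in Density Derivative Estimation," MIT Sloan School Working Paper 3336-91-EFA. Published version: *Journal of the American Statistical Association*, 88 (1993), 855-863.

Villani, C. (2000), "A Short Proof of the 'Concavity of Entropy Power'," *IEEE Transactions on Information Theory*, 46, 1695-1696.

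Wibisono, A., Y. Wu and K.Y. Yang (2024), "Optimal Score Estimation via Empirical Bayes Smoothing," *Proceedings of the 37th Conference on Learning Theory*.
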